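# A Few Rounds Go a Long Way: Reward Learning from Demonstrations Converges Globally at a Fast Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A language model can be fine-tuned on demonstrations by alternating reward learning with generation from the policy that the reward induces. For $T$ rounds of generation with $K$ samples each, Li et al. (2024) bound the squared gradient of the log-likelihood by $O(1/\sqrt{TK}+1/T)$, and leave open what the policy converges to. We modify their double loop and prove a global guarantee. For a finite reward class $\Theta$ of diameter $\Lambda$, the returned policy matches the best log-likelihood in the class up to
$$O\big(\Lambda e^{-T/(48\Lambda)}+\Lambda^2\log|\Theta|/(TK)\big).$$
A corresponding bound holds for parametric classes. No convexity, realizability, coverage or partition function is needed. The reward step solves a supervised problem globally, and the output mixes two policies built from combinations of learned rewards. For linear rewards, gradient steps alone give a dimension-free global bound inside the class. Lower bounds show that the number of rounds is optimal up to logarithms, that the order $\log|\Theta|/(TK)$ is optimal, and that in general the output must leave the class.

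## 1 Introduction

Supervised fine-tuning fits demonstrations directly. Inverse reinforcement learning (IRL) instead looks for a reward whose KL-regularized optimal policy explains them (Ziebart et al., 2008; Zeng et al., 2022). Li et al. (2024) brought this approach to language models with the algorithms RFT and IRFT, and related it to self-play fine-tuning (Chen et al., 2024). Updating the policy and generating from it are expensive, so their algorithms do this only $T$ times and take $K$ reward updates in between.

Their convergence theorem has three limitations. It certifies only stationarity. Its error decays only as $1/T$ in the number of rounds. Its constants are polynomial in the inverse of the smallest response probability, and hence exponential in the response length.

Later work gives global optimality for overparameterized rewards (Zhang et al., 2025), an $O(1/\sqrt T)$ duality gap for self-play (S. Li et al., 2026), and fast sample rates for linear or regularized formulations (Schlaginhaufen and Kamgarpour, 2026; Zhou et al., 2026). To our knowledge, the following question has remained open:

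> How many rounds of generation does reward learning need to match the best policy in an arbitrary reward class?

**Contribution of this work.** Let $\Lambda$ be the diameter of the reward class in units of the KL coefficient. The answer is $\Lambda$ rounds, up to logarithmic factors.

- We propose *Averaged Reward-learning Fine-Tune* (ARFT). It reaches a log-likelihood gap $\epsilon$ with $O(\Lambda\log(\Lambda/\epsilon))$ rounds and $O(\Lambda^2\log|\Theta|/\epsilon)$ samples, even if the class is nonconvex and misspecified (Theorem 3.2).
- Under the assumption of Li et al., the gap is $O(e^{-cT}+d\log(TK)/(TK))$ in dimension $d$, and the smallest response probability enters only through its logarithm. In the well-specified case the same order holds for their gradient criterion (Corollary 3.3).
- We give variants whose reward step is empirical maximization or, for linear rewards, stochastic gradient ascent (Theorem 3.4).
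- We prove that any learner with sample access needs $\Omega(\Lambda/\log(TK))$ rounds, even if it may generate from rewards outside the class. A learner that must return a member of the class can need $e^{\Omega(\Lambda)}$ samples (Theorem 5.1).

**Notations.** Prompts are $x\sim\rho$ and demonstrations are $y\sim\pi^E(\cdot|x)$, where $y$ lies in a finite set $\mathcal Y$. The reference policy $\pi_{\rm ref}$ has full support. We write
$$\operatorname{osc}(h)=\sup_x\big[\max_y h(x,y)-\min_y h(x,y)\big].$$
All functions are assumed measurable.

## 2 Preliminaries

**Maximum likelihood IRL.** For a function $F(x,y)$, the policy that maximizes $\mathbb E_\pi[\beta F]-\beta D_{\rm KL}(\pi\|\pi_{\rm ref})$ is
$$\pi_F(y|x)\propto\pi_{\rm ref}(y|x)\,e^{F(x,y)}.$$
Given rewards $r(x,y;\theta)$ with $\theta\in\Theta$, put $f_\theta=r(\cdot,\cdot;\theta)/\beta$ and $\pi_\theta=\pi_{f_\theta}$. Define
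$$\ell(\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi^E(\cdot|x)}\log\pi(y|x),\qquad \ell(F)=\ell(\pi_F),\qquad \ell(\theta)=\ell(\pi_\theta).$$
The bilevel problem of Li et al. is $\max_\theta\ell(\theta)$. We assume that $\ell$ is finite at the initial parameter $\theta_{\rm init}$. As in their analysis, demonstrations are fresh samples, and the policy step is exact: it lets us sample from $\pi_F$. We never evaluate the normalizer of $\pi_F$.

**RFT.** In each round, RFT generates responses $\tilde y$ from the current policy and takes $K$ gradient steps on $f_\theta(x,y)-f_\theta(x,\tilde y)$. IRFT is the version with $f_\theta=\log(\pi_\theta/\pi_{\rm ref})$. Assumption B.1 of Li et al., in the pointwise form used in their proof, requires on $\Theta=\mathbb R^d$ that
$$\pi_\theta(y|x)\ge\pi_{\min},\qquad \|\nabla_\theta\pi_\theta(y|x)\|\le L_0, \tag{1}$$
and that $\nabla_\theta\pi_\theta$ is Lipschitz. Their Theorem 3.1 states that
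$$\min_{t,k}\mathbb E\|\nabla\ell(\theta_{t,k})\|^2=O\big(1/\sqrt{TK}+1/T\big). \tag{2}$$

Our main theorem needs only the following.

**Assumption 2.1.** There is a known $\Lambda\ge1$ such that $\operatorname{osc}(f_\theta-f_{\theta'})\le\Lambda$ for all $\theta,\theta'\in\Theta$.

Rewards in $[0,R]$ satisfy it with $\Lambda=\max\{1,2R/\beta\}$, whatever the response length. Condition (1) implies it with $\Lambda=2\log(1/\pi_{\min})$, because $f_\theta-f_{\theta'}$ and $\log(\pi_\theta/\pi_{\theta'})$ differ by a function of $x$ alone.

**Discussion.** Bound (2) says nothing about the quality of the policy.

**Example 1.** Take one prompt, $\mathcal Y=\{0,1\}$, a uniform $\pi_{\rm ref}$, an expert who always answers $1$, and $f_\theta(y)=-Ry\cos\theta$. The assumption of Li et al. holds. Started at $\theta=0$, RFT sees only zero gradients and never moves. Its log-likelihood stays exactly $R$ below the optimum.

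## 3 Reward Learning and Policy Averaging from Demonstration Data

Fix
$$\eta=\frac1{12\Lambda},\qquad \gamma=\frac{\eta^2}{10}.$$

### 3.1 Reward Learning with a Variance Penalty

Let $F$ lie in the convex hull of $\{f_\theta\}$. Draw $x\sim\rho$ and then, independently, $y\sim\pi^E(\cdot|x)$ and $\tilde y,\tilde y'\sim\pi_F(\cdot|x)$. With $h=f_\theta-F$, define the *gain*
$$\phi(\theta)=h(x,y)-h(x,\tilde y)-\frac{3\eta}{2}\big(h(x,\tilde y)-h(x,\tilde y')\big)^2. \tag{3}$$
Up to a constant in $\theta$, the first two terms are the RFT objective. The last term penalizes changes of the reward on the current policy's own responses.

Write $\bar h=h-\mathbb E_{\pi_F(\cdot|x)}h$ and
$$\Phi=\mathbb E\phi,\qquad \Sigma=\mathbb E\phi^2,\qquad V=\mathbb E\,\bar h(x,\tilde y)^2,\qquad W=\mathbb E\,\bar h(x,y)^2.$$
The next lemma is proved in Appendix B.

**Lemma 3.1.** *Under Assumption 2.1, for every such $F$ and every $\theta$:*

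- *(a)* $\Phi\ge\ell(\theta)-\ell(F)+\eta V$;
- *(b)* $\Phi\le\eta^{-1}[\ell(F+\eta h)-\ell(F)]-2\eta V$;
- *(c)* $\ell\big(\tfrac12\pi_{F+\eta h}+\tfrac12\pi_{F-\eta h}\big)\ge\ell(F)+\tfrac25\eta^2W-\eta^2V$;
- *(d)* $\Sigma\le2W+3V$.

Part (a) says that a better reward always has a large expected gain, even if $\pi_F$ almost never produces the responses it favors. Part (b) turns any gain into progress after a step of size $\eta$. Together they contract the gap by a factor $1-\eta$ per round.

Parts (c) and (d) give the fast rate. The noise in the gain is controlled by $V$ and $W$. The penalty pays for $V$. Under misspecification it cannot pay for $W$, which is measured under the expert. Mixing the two opposite steps in (c) increases the likelihood by a multiple of $W$, and this pays for the rest.

### 3.2 Policy Fine-tuning via Averaged Rewards

For $t=-1,\dots,T-1$ let
$$a_t=(1-\eta/2)^{\max\{T/2-1-t,\,0\}}.$$
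Put $c_t=a_t-(a_t-a_{t-1})/\eta$ for $0\le t<T$, and $c_T=1/\eta$. These weights discount the first half of the run.

> **Algorithm 1: Averaged Reward-learning Fine-Tune (ARFT)**
>
> **Input:** $F_0=f_{\theta_{\rm init}}$, a prior $q_{-1}=q$ on $\Theta$, and $T,K\ge1$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. **Data Sample:** Draw $K$ independent tuples $(x,y,\tilde y,\tilde y')$ with $\tilde y,\tilde y'\sim\pi_{F_t}(\cdot|x)$. Let $\phi_{t,0},\dots,\phi_{t,K-1}$ be their gains (3) with $F=F_t$.
> 2. **Reward Alignment:** Set $q_t(d\theta)\propto q_{t-1}(d\theta)\exp\big(\gamma a_t\sum_k\phi_{t,k}(\theta)\big)$ and draw $\theta_t\sim q_t$.
> 3. **Policy Alignment:** Set $F_{t+1}=(1-\eta)F_t+\eta f_{\theta_t}$ and compute $\pi_{F_{t+1}}$.
>
> **Output:** Let $\hat\pi_t=\frac12\pi_{F_{t+1}}+\frac12\pi_{2F_t-F_{t+1}}$ for $t<T$, and $\hat\pi_T=\pi_{F_T}$. Draw $\tau\in\{0,\dots,T\}$ independently with $\mathbb P(\tau=t)\propto c_t$. Return $\hat\pi=\hat\pi_\tau$.

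### 3.3 Convergence Theory

All proofs for this subsection are in Appendix B.

**Theorem 3.2.** *Under Assumption 2.1, for all $T,K\ge1$ and every distribution $\nu$ on $\Theta$, Algorithm 1 satisfies*
$$\mathbb E_{\theta\sim\nu}\,\ell(\theta)-\mathbb E\,\ell(\hat\pi)\le\Lambda e^{-T/(48\Lambda)}+\frac{2880\,\Lambda^2D_{\rm KL}(\nu\|q)}{TK}.$$
*In particular, if $\Theta$ is finite and $q$ is uniform, then*
$$\max_\theta\ell(\theta)-\mathbb E\,\ell(\hat\pi)\le\Lambda e^{-T/(48\Lambda)}+\frac{2880\,\Lambda^2\log|\Theta|}{TK}.$$

Equivalently, the KL divergence from the expert to $\hat\pi$ exceeds the smallest one in the class by at most the right-hand side. The next statement specializes this to the setting of (2).

**Corollary 3.3.** *Assume (1). Put $\Lambda=2\log(1/\pi_{\min})$, $G=L_0/\pi_{\min}$ and $q=\mathcal N(\theta_{\rm init},I_d)$. For any $\theta^*\in\mathbb R^d$, let*
$$\mathcal B=\Lambda e^{-T/(48\Lambda)}+\frac{2880\,\Lambda^2}{TK}\Big(\|\theta^*-\theta_{\rm init}\|^2+d\log\big(e(1+G)TK\big)\Big).$$
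*Then $\ell(\theta^*)-\mathbb E\,\ell(\hat\pi)\le\mathcal B$. Moreover, with $\epsilon_{\rm app}=\mathbb E_xD_{\rm KL}(\pi^E\|\pi_{\theta^*})$,*
$$\min_{t<T}\mathbb E\|\nabla\ell(\theta_t)\|^2\le4704\,\Lambda^2G^2\pi_{\min}^{-2}\,(\mathcal B+\epsilon_{\rm app}).$$

Thus, for a well-specified class, both terms of (2) improve: $1/T$ becomes $e^{-cT}$, and $1/\sqrt{TK}$ becomes $d\log(TK)/(TK)$.

The outer loop also works with simpler reward steps.

**Theorem 3.4.** *(a) Let $\Theta$ be finite and let Assumption 2.1 hold. Replace step 2 by choosing any $\theta_t$ that maximizes $\frac1K\sum_k\phi_{t,k}$ to within $\xi\ge0$. Then*
$$\max_\theta\ell(\theta)-\mathbb E\,\ell(\hat\pi)\le\Lambda e^{-T/(48\Lambda)}+\frac{1440\,\Lambda^2\log|\Theta|}{K}+\xi.$$

*(b) Let $f_\theta=\langle\theta,\varphi(x,y)\rangle$ with $\|\varphi(x,y)-\varphi(x,y')\|\le G$. Let $\Theta\subset\mathbb R^d$ be compact and convex with diameter at most $D$, and put $\Lambda=\max\{1,GD\}$. Replace step 2 by*
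$$\theta_{t,k+1}=\operatorname{Proj}_\Theta\big(\theta_{t,k}+\alpha a_t\nabla\phi_{t,k}(\theta_{t,k})\big),\qquad \theta_t=\frac1K\sum_{k=0}^{K-1}\theta_{t,k},$$
*where $\alpha=4D/(5G\sqrt{TK})$, $\theta_{0,0}=\theta_{\rm init}$ and $\theta_{t+1,0}=\theta_{t,K}$. Then $F_t=f_{\bar\theta_t}$ for some $\bar\theta_t\in\Theta$, and*
$$\max_{\theta\in\Theta}\ell(\theta)-\mathbb E\,\ell(\bar\theta_\tau)\le\Lambda e^{-T/(48\Lambda)}+\frac{5GD}{2\sqrt{TK}}.$$

## 4 Discussions

**Implementation details.** Each $F_t$ is a weighted average of at most $t+1$ reward models. The index $\tau$ can be drawn in advance. The output needs at most one further policy step, for the reflected reward $2F_\tau-F_{\tau+1}$. To answer a prompt, one flips a fair coin and samples from one of the two policies.

**Discussion on the computational costs.** ARFT generates two responses per demonstration, where RFT generates one. Its reward step works on stored data and needs no generation. For a nonconvex class this step is a global sampling or maximization problem, and we claim no polynomial running time for it. The table gives the orders needed for accuracy $\epsilon$.

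| Method | Criterion | Rounds $T$ | Samples $TK$ | Reward step |
|---|---|---|---|---|
| RFT, bound (2) | squared gradient | $1/\epsilon$ | $1/\epsilon^2$ | gradient steps |
| Theorem 3.2 | global gap | $\Lambda\log(\Lambda/\epsilon)$ | $\Lambda^2\log\lvert\Theta\rvert/\epsilon$ | posterior sample |
| Theorem 3.4(b), linear | global gap | $\Lambda\log(\Lambda/\epsilon)$ | $\Lambda^2/\epsilon^2$ | gradient steps |

The first row also hides powers of $1/\pi_{\min}\ge|\mathcal Y|$.

**Comparison to RFT.** Theorem 3.2 does not formally imply (2). Bound (2) is dimension-free and concerns a local method that stays in the class. Theorem 3.2 reaches a global conclusion, and pays for it with a complexity term, a global reward step and an output outside the class. Theorem 5.1 shows that the first and third of these costs are unavoidable.

Theorem 3.4(b) has none of the three costs. There $\ell$ is $G^2$-smooth. If $\Theta$ contains an unconstrained maximizer, then $\|\nabla\ell\|^2$ is at most $2G^2$ times the gap. This gives (2) with $1/T$ replaced by an exponentially small term.

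## 5 Lower Bounds

A *$(T,K,\Gamma)$-learner* knows the reward class and receives $TK$ demonstrations. In each of $T$ rounds it chooses $2K$ pairs $(x,F)$ with $\operatorname{osc}(F)\le\Gamma$, and receives an independent response from $\pi_F(\cdot|x)$ for each pair. Its choices may depend on the demonstrations, on earlier rounds and on its own randomness. It has no other access to $\pi_{\rm ref}$. It outputs a finite mixture of policies $\pi_F$ with $\operatorname{osc}(F)\le\Gamma$.

The functions $F$ need not be related to the class, and computation is unlimited. On the classes constructed below, Algorithm 1 is such a learner with $\Gamma=\Lambda$. The learner's *gap* is $\max_\theta\ell(\theta)-\mathbb E\,\ell(\hat\pi)$.

**Theorem 5.1.** *Let $T,K\ge1$ and $\Lambda,\Gamma\ge1$. In each case below there is a finite class satisfying Assumption 2.1 such that every $(T,K,\Gamma)$-learner of the stated kind suffers the stated gap on some instance with $\pi^E\in\{\pi_\theta\}$.*

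- *(a) **Rounds.** If $\Lambda\ge2(T+1)\log\big(96KT(T+1)\big)$, the gap is at least $1/8$, even if the learner knows $\pi^E$. Here $\log|\Theta|\le(T+1)\log\big(400\,\Gamma KT(T+1)\big)$.*
- *(b) **Samples.** For any integer $1\le d\le TK$, the gap is at least $d/(200TK)$. Here $|\Theta|=2^d$.*
- *(c) **Staying in the class.** If $\Lambda\ge2\log(6TK)$ and the output must be $\pi_{\hat\theta}$ for some $\hat\theta\in\Theta$, the gap is at least $1/9$. Here $|\Theta|=6TK$.*

The proof is in Appendix C. Part (b) is a standard argument, included for completeness.

Suppose that $K$ and $\Gamma$ are polynomial in $\Lambda$. By part (a), a gap below $1/8$ needs $\Omega(\Lambda/\log\Lambda)$ rounds, already for classes with $\log|\Theta|=O(\Lambda)$. On such classes, Theorem 3.2 reaches that gap with $O(\Lambda\log\Lambda)$ rounds and $O(\Lambda^3)$ samples. By part (c), a learner that stays in the class can need $e^{\Omega(\Lambda)}$ samples for a constant gap.

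## 6 Conclusions and Limitations

With a variance penalty, reward averaging and a final two-policy mixture, reward learning from demonstrations matches the best policy in any bounded reward class of finite complexity. It does so at the rate $1/(TK)$, after a number of rounds that is optimal up to logarithms.

Several questions remain. The bounds on rounds differ by logarithmic factors, and we do not know whether the factor $\Lambda^2$ in the sample term is necessary. The upper bounds hold in expectation and assume an exact policy step. The lower bounds concern sample access and general classes. They do not cover learners that can evaluate $\pi_{\rm ref}$, and they do not show that Theorem 3.4(b) is optimal for Euclidean balls. We report no experiments.

# Appendix

## A Related works

The closest global guarantee for fine-tuning from demonstrations is that of S. Li et al. (2026). Assuming realizability and exact expectations, they bound a duality gap by $O(1/\sqrt T)$. They also use a quadratic reward penalty, as do Al-Hafez et al. (2023). Zhou et al. (2026) obtain $\tilde O(1/\epsilon)$ sample bounds for a jointly regularized imitation objective in MDPs. Schlaginhaufen and Kamgarpour (2026) prove fast statistical rates for linear rewards, also under misspecification. These two works treat multi-step dynamics, which we do not. Our contribution relative to them is a likelihood guarantee for arbitrary misspecified classes together with a nearly optimal number of rounds.

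Infrequent generation has also been studied with other kinds of feedback. Kim et al. (2026) prove exponential convergence in the number of rounds for on-policy preference learning. Their batch size must exceed a coverage threshold, which can be exponential in the parameter radius. Wang et al. (2026) analyze stale rollouts for softmax bandits with observed rewards. Repeatedly tilting a model by a discriminator is the idea of boosted density estimation (Grover and Ermon, 2018), for which Cranko and Nock (2019) give rates under a weak learning assumption.

Optimal KL aggregation is classical when the candidate likelihoods can be evaluated (Catoni, 2004; Rigollet, 2012; Butucea et al., 2016). Leaving the class to obtain a fast rate, and cancelling noise against a quadratic term, are ideas from the aggregation literature (Audibert, 2007; Liang et al., 2015). The reflected mixture in Lemma 3.1(c) is our way of realizing them without normalizers.

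Our other tools also have precedents. The curvature bound behind Lemma 3.1(a) is of the type in Bach (2010). Linear convergence at a rate set by an $\ell_\infty$ diameter appears in box-constrained Newton methods (Cohen et al., 2017; Karimireddy et al., 2018). Lemma B.2 uses the PAC-Bayes technique of Catoni (2004) and T. Zhang (2006). Revealing one hidden index per round goes back to Nemirovski (1994); see also Karbasi and Larsen (2024). The entropy count in Appendix C is the one used for Chang's inequality by Impagliazzo et al. (2014).

## B Proofs for Section 3

We begin with the inequalities for a single round.

**Proof of Lemma 3.1.** Since $F$ is a convex combination of the $f_{\theta'}$, we have $\operatorname{osc}(h)\le\Lambda$ and $|\bar h|\le\Lambda$. Define
$$v(x)=\mathbb E_{\pi_F(\cdot|x)}\bar h^2,\qquad \psi_x(s)=\log\mathbb E_{\pi_F(\cdot|x)}e^{s\bar h},\qquad m=\mathbb E\,\bar h(x,y).$$
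Then $V=\mathbb E_xv(x)$ and $\Phi=m-3\eta V$. Also
$$\pi_{F+sh}=\pi_F\,e^{s\bar h-\psi_x(s)},\qquad \ell(F+sh)-\ell(F)=sm-\mathbb E_x\psi_x(s). \tag{4}$$
The inequality $e^z\le1+z+z^2$ for $z\le1$ gives
$$\psi_x(\pm\eta)\le\eta^2v(x). \tag{5}$$

(a) Fix $x$ and let $z=\bar h-\psi_x(1)$. Since $\mathbb E_{\pi_F}e^z=1$ and $\operatorname{osc}(z)\le\Lambda$, we have $|z|\le\Lambda$. On this range,
$$e^z-1-z\ge\frac{z^2}{2+\Lambda}.$$
This is clear for $z\ge0$. For $z=-u<0$ it follows from $e^{-u}\ge(2-u)/(2+u)$. Hence
$$\psi_x(1)=-\mathbb E_{\pi_F}z=\mathbb E_{\pi_F}(e^z-1-z)\ge\frac{v(x)}{3\Lambda}=4\eta\,v(x).$$
By (4) with $s=1$, we get $m\ge\ell(\theta)-\ell(F)+4\eta V$. Subtract $3\eta V$.

(b) By (4) and (5), $\ell(F+\eta h)-\ell(F)\ge\eta m-\eta^2V$. Divide by $\eta$ and substitute $m=\Phi+3\eta V$.

(c) By (4) and (5), pointwise,
$$\tfrac12\pi_{F+\eta h}+\tfrac12\pi_{F-\eta h}\ge\pi_F\cosh(\eta\bar h)\,e^{-\eta^2v(x)}.$$
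Take logarithms, use $\log\cosh z\ge\frac25z^2$ for $|z|\le1$, and average under the expert.

(d) Conditional independence gives
$$\mathbb E\big(h(x,y)-h(x,\tilde y)\big)^2=W+V,\qquad \mathbb E\big(h(x,\tilde y)-h(x,\tilde y')\big)^2=2V.$$
Since $3\eta/2=1/(8\Lambda)$, the square of the penalty in (3) is at most $(h(x,\tilde y)-h(x,\tilde y'))^2/64$. Therefore $\Sigma\le2(W+V)+V/16\le2W+3V$. ∎

Next we analyze the outer loop. Put $S=\sum_{t=0}^Tc_t$. By definition, $a_{T-1}=1$ and $0\le a_t-a_{t-1}\le\eta a_t/2$. At least $T/2$ of $a_0,\dots,a_{T-1}$ equal $1$. Telescoping gives $S=\sum_{t=0}^{T-1}a_t+a_{-1}/\eta$. Hence, for $0\le t<T$,
$$\frac{a_t}2\le c_t\le a_t\le1,\qquad S\ge\sum_{s=0}^{T-1}a_s\ge\frac T2,\qquad S\ge\frac1\eta,\qquad a_{-1}\le e^{-T/(48\Lambda)}. \tag{6}$$

Let $\Phi_t(\theta)$ and $\Sigma_t(\theta)$ be the population quantities of Lemma 3.1 at $F=F_t$. Let $V_t$ and $W_t$ be the values of $V$ and $W$ at $(F_t,\theta_t)$. Fix $\nu$ and put $\ell_\nu=\int\ell(\theta)\,\nu(d\theta)$. For $g\in\{0,\gamma\}$ define
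$$\mathcal E_g=\sum_{t=0}^{T-1}a_t\,\mathbb E\Big[\int\Phi_t\,d\nu-\Phi_t(\theta_t)-g\,\Sigma_t(\theta_t)\Big].$$

**Lemma B.1.** *For any rule that chooses $\theta_t\in\Theta$ in step 2,*
$$\sum_{t=0}^Tc_t\big(\ell_\nu-\mathbb E\ell(F_t)\big)\le S\Lambda e^{-T/(48\Lambda)}+\mathcal E_0, \tag{7}$$
$$\sum_{t=0}^Tc_t\big(\ell_\nu-\mathbb E\ell(\hat\pi_t)\big)+\eta\sum_{t=0}^{T-1}a_t\mathbb EV_t\le S\Lambda e^{-T/(48\Lambda)}+\mathcal E_\gamma. \tag{8}$$

**Proof.** Put $\delta_t=\ell_\nu-\mathbb E\ell(F_t)$. Apply Lemma 3.1(a) under $\nu$, and Lemma 3.1(b) at $\theta_t$. Both hold pathwise, and they give
$$\mathbb E\Big[\int\Phi_t\,d\nu-\Phi_t(\theta_t)\Big]\ge\delta_t-\frac{\delta_t-\delta_{t+1}}\eta+2\eta\,\mathbb EV_t.$$
Multiply by $a_t$ and sum by parts, using $c_T=a_{T-1}/\eta$:
$$\sum_{t=0}^Tc_t\delta_t+2\eta\sum_{t=0}^{T-1}a_t\mathbb EV_t\le\frac{a_{-1}\delta_0}\eta+\mathcal E_0. \tag{9}$$
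Assumption 2.1 gives $|\log(\pi_\theta/\pi_{\theta_{\rm init}})|\le\Lambda$, so $\delta_0\le\Lambda$. By (6), the first term on the right of (9) is at most $S\Lambda e^{-T/(48\Lambda)}$. This proves (7).

For (8), Lemma 3.1(d) and $\gamma=\eta^2/10$ give
$$\mathcal E_0\le\mathcal E_\gamma+\eta^2\sum_{t=0}^{T-1}a_t\,\mathbb E\big[\tfrac15W_t+\tfrac3{10}V_t\big].$$
Lemma 3.1(c) and $a_t/2\le c_t\le a_t$ give, for $t<T$,
$$c_t\delta_t\ge c_t\big(\ell_\nu-\mathbb E\ell(\hat\pi_t)\big)+\eta^2a_t\,\mathbb E\big[\tfrac15W_t-V_t\big].$$
Insert both into (9), and recall that $\hat\pi_T=\pi_{F_T}$. The terms in $W_t$ cancel. The coefficient of $a_t\mathbb EV_t$ on the left becomes $2\eta-\frac{13}{10}\eta^2\ge\eta$. ∎

For the reward step we use the Donsker–Varadhan inequality: for bounded $X$ and probability measures $p,p'$,
$$\int X\,dp'-D_{\rm KL}(p'\|p)\le\log\int e^X\,dp,$$
with equality when $dp'\propto e^X\,dp$.

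**Lemma B.2.** *For the reward step of Algorithm 1, $\mathcal E_\gamma\le D_{\rm KL}(\nu\|q)/(\gamma K)$.*

**Proof.** Let $\mathcal H_t$ be the history before the samples of round $t$ are drawn, and let $0<b\le\gamma$. We have $b|\phi_{t,k}|\le\frac98\gamma\Lambda\le1$. So for each fixed $\theta$,
$$\mathbb E\big[e^{b\phi_{t,k}(\theta)}\,\big|\,\mathcal H_t\big]\le1+b\Phi_t(\theta)+b^2\Sigma_t(\theta).$$
The $K$ tuples are conditionally independent. Thus
$$X(\theta)=b\sum_k\phi_{t,k}(\theta)-K\big(b\Phi_t(\theta)+b^2\Sigma_t(\theta)\big)$$
satisfies $\mathbb E[e^{X(\theta)}\mid\mathcal H_t]\le1$.

Let $p$ be $\mathcal H_t$-measurable, and let $p'$ be allowed to depend on the new samples. The Donsker–Varadhan and Jensen inequalities give
$$\mathbb E\Big[b\int\sum_k\phi_{t,k}\,dp'-D_{\rm KL}(p'\|p)\Big]\le K\,\mathbb E\int\big(b\Phi_t+b^2\Sigma_t\big)\,dp'. \tag{10}$$

Take $b=\gamma a_t$, $p=q_{t-1}$ and $p'=q_t$. By the equality case, the bracket on the left equals $\log N_t$, where
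$$N_t=\int\exp\Big(\gamma a_t\sum_k\phi_{t,k}\Big)\,dq_{t-1}.$$
Since $\theta_t\sim q_t$ and $a_t\le1$,
$$\mathbb E\log N_t\le\gamma Ka_t\,\mathbb E\big[\Phi_t(\theta_t)+\gamma\Sigma_t(\theta_t)\big].$$

On the other hand, $\prod_tN_t=\int\exp\big(\gamma\sum_{t,k}a_t\phi_{t,k}\big)\,dq$. The Donsker–Varadhan inequality with $p=q$ and $p'=\nu$ yields
$$\sum_t\mathbb E\log N_t\ge\gamma K\sum_ta_t\,\mathbb E\int\Phi_t\,d\nu-D_{\rm KL}(\nu\|q).$$
Combining the last two displays proves the lemma. ∎

**Proof of Theorem 3.2.** Insert Lemma B.2 into (8), drop the terms in $V_t$, and divide by $S$. Then use $S\ge T/2$ and $1/\gamma=1440\Lambda^2$. For finite $\Theta$, let $\nu$ be the point mass at a maximizer. ∎

**Proof of Corollary 3.3.** By (1), $\|\nabla\log\pi_\theta\|\le G$, so $\ell$ is $G$-Lipschitz. Take $\nu=\mathcal N(\theta^*,\sigma^2I_d)$ with $\sigma=1/((1+G)TK)$. Then
$$\ell_\nu\ge\ell(\theta^*)-\frac{\sqrt d}{TK},\qquad D_{\rm KL}(\nu\|q)\le\tfrac12\|\theta^*-\theta_{\rm init}\|^2+d\log(1/\sigma).$$
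So (8) and Lemma B.2 give
$$\sum_{t=0}^Tc_t\big(\ell(\theta^*)-\mathbb E\ell(\hat\pi_t)\big)+\eta\sum_{t=0}^{T-1}a_t\mathbb EV_t\le S\mathcal B. \tag{11}$$
Dividing by $S$ proves the first claim.

For the second claim, put $\kappa_t=\mathbb E\,\mathbb E_xD_{\rm KL}(\pi^E\|\hat\pi_t)\ge0$. Then $\ell(\theta^*)-\mathbb E\ell(\hat\pi_t)=\kappa_t-\epsilon_{\rm app}$. By (6), $\sum_{t<T}c_t\ge T/4$, and therefore
$$S=12\Lambda+\sum_{t<T}c_t\le49\Lambda\sum_{t<T}c_t.$$
Since $a_t\ge c_t$, (11) shows that some $t<T$ satisfies
$$\kappa_t+\eta\,\mathbb EV_t\le49\Lambda(\mathcal B+\epsilon_{\rm app}). \tag{12}$$

Use the notation of Lemma 3.1 at $(F_t,\theta_t)$, and fix $x$. For $|s|\le1$, Pinsker's inequality and the bound $e^z\le1+z+e^\Lambda z^2/2$ for $z\le\Lambda$ give
$$\|\pi_{F_t+sh}-\pi_{F_t}\|_1^2\le2\psi_x(s)\le e^\Lambda v(x).$$
Hence both $\pi_{\theta_t}$ and $\hat\pi_t$ lie within $\sqrt{e^\Lambda v(x)}$ of $\pi_{F_t}$ in $\ell_1$. Consequently
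$$\|\pi^E-\pi_{\theta_t}\|_1^2\le4D_{\rm KL}(\pi^E\|\hat\pi_t)+8e^\Lambda v(x).$$
The score has mean zero under $\pi_\theta$, so
$$\nabla\ell(\theta)=\mathbb E_x\sum_y\big(\pi^E(y|x)-\pi_\theta(y|x)\big)\nabla\log\pi_\theta(y|x).$$
It follows that
$$\mathbb E\|\nabla\ell(\theta_t)\|^2\le G^2\big(4\kappa_t+8e^\Lambda\mathbb EV_t\big)\le96\Lambda e^\Lambda G^2\big(\kappa_t+\eta\,\mathbb EV_t\big).$$
Apply (12) and $e^\Lambda=\pi_{\min}^{-2}$. ∎

**Proof of Theorem 3.4.** Let $\theta^*$ maximize $\ell$ on $\Theta$, and let $\nu$ be the point mass at $\theta^*$.

(a) Apply (10) with $b=\gamma$, with $p$ uniform, and with $p'$ the point mass at $\theta_t$:
$$\mathbb E\big[\Phi_t(\theta_t)+\gamma\Sigma_t(\theta_t)\big]\ge\mathbb E\,\frac1K\sum_k\phi_{t,k}(\theta_t)-\frac{\log|\Theta|}{\gamma K}\ge\mathbb E\,\Phi_t(\theta^*)-\xi-\frac{\log|\Theta|}{\gamma K}.$$
Since $\sum_{t=0}^{T-1}a_t\le S$, we get $\mathcal E_\gamma\le S\big(\xi+\log|\Theta|/(\gamma K)\big)$. Apply (8).

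(b) Assumption 2.1 holds with the stated $\Lambda$. By linearity, $F_t=f_{\bar\theta_t}$, where $\bar\theta_0=\theta_{\rm init}$ and $\bar\theta_{t+1}=(1-\eta)\bar\theta_t+\eta\theta_t\in\Theta$. Each $\phi_{t,k}$ is concave. On $\Theta$ it satisfies $\|\nabla\phi_{t,k}\|\le G+3\eta\Lambda G=\frac54G$.

We follow the argument of Zinkevich (2003). Concavity and nonexpansiveness of the projection give
$$2\alpha a_t\big(\phi_{t,k}(\theta^*)-\phi_{t,k}(\theta_{t,k})\big)\le\|\theta_{t,k}-\theta^*\|^2-\|\theta_{t,k+1}-\theta^*\|^2+\alpha^2\big(\tfrac54G\big)^2.$$
Summing over all $t$ and $k$,
$$\sum_{t,k}a_t\big(\phi_{t,k}(\theta^*)-\phi_{t,k}(\theta_{t,k})\big)\le\tfrac54GD\sqrt{TK}.$$
Given $\mathcal H_t$, the iterate $\theta_{t,k}$ is independent of the $k$-th tuple. Hence $\mathbb E\phi_{t,k}(\theta_{t,k})=\mathbb E\Phi_t(\theta_{t,k})$. Concavity of $\Phi_t$ then gives $\mathcal E_0\le\frac54GD\sqrt{T/K}$. Apply (7) and $S\ge T/2$. ∎

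## C Proofs for Section 5

All instances are well specified. The gap therefore equals $\mathbb E\,\mathbb E_xD_{\rm KL}(\pi^E\|\hat\pi)$, which by Pinsker's inequality is at least $2\,\mathbb E\,\mathbb E_x{\rm TV}(\pi^E,\hat\pi)^2$. In each part, the instance is indexed by a uniformly random $u\in\Theta$, and we bound the average gap. Every reward $f_u$ has oscillation at most $\Lambda/2$, so Assumption 2.1 holds.

**Proof of Theorem 5.1(a).** There is one prompt. Put
$$M=T+1,\qquad p=\frac1{2M},\qquad g=\log(96KTM),\qquad B=\lceil384\,\Gamma KTM\rceil.$$
Let $\mathcal Y=\{0,1\}^{M\times B}$, and let $U$ be the law with independent Bernoulli$(p)$ entries. Let $\Theta=\{1,\dots,B\}^M$, which has the stated size.

For $u\in\Theta$, let ${\rm lev}_u(y)$ be the least $i$ with $y_{i,u_i}=1$, or $M+1$ if there is no such $i$. Set $f_u=g\cdot{\rm lev}_u$, whose oscillation is $gM\le\Lambda/2$. Instance $u$ has
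$$\pi_{\rm ref}\propto Ue^{-f_u},\qquad \pi^E=U.$$
Its policies are $\pi_F^u\propto Ue^{F-f_u}$. In particular $\pi^E=\pi^u_{f_u}$, and the demonstrations carry no information about $u$.

*Step 1: a query rarely passes the first unknown level.* Fix $i\le M$, the indices $u_1,\dots,u_{i-1}$, and a function $F$ with $\operatorname{osc}(F)\le\Gamma$. We claim that, for uniform $u_i,\dots,u_M$,
$$\mathbb E\,\pi_F^u({\rm lev}_u>i)\le\zeta:=\frac1{12KT}. \tag{13}$$

The event $A=\{{\rm lev}_u\ge i\}$ depends only on $u_1,\dots,u_{i-1}$ and on the first $i-1$ rows of $y$. Let $\mu\propto Ue^F\mathbf 1_A$ and $\mu_j=\mu(y_{i,j}=1)$. The density of $\mu$ with respect to $U(\cdot|A)$ is at most $e^\Gamma$. Under $U(\cdot|A)$, row $i$ has independent Bernoulli$(p)$ entries. Data processing and superadditivity of KL divergence against a product measure give
$$\sum_{j=1}^B{\rm kl}(\mu_j,p)\le D_{\rm KL}\big(\mu\,\|\,U(\cdot|A)\big)\le\Gamma,$$
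where ${\rm kl}$ is the Bernoulli divergence.

If $\mu_j<p/2$, then ${\rm kl}(\mu_j,p)\ge(p-\mu_j)^2/(2p)\ge p/8$. So at most $8\Gamma/p$ indices $j$ have $\mu_j<p/2$. The index $u_i$ is one of them with probability at most $8\Gamma/(pB)\le\zeta/2$.

Otherwise $\mu_{u_i}\ge p/2$. On $A$, the level equals $i$ exactly when $y_{i,u_i}=1$, and every higher level carries an extra factor of at most $e^{-g}$. Therefore
$$\pi_F^u({\rm lev}_u>i)\le\frac{\pi_F^u({\rm lev}_u>i)}{\pi_F^u({\rm lev}_u=i)}\le\frac{e^{-g}}{\mu_{u_i}}\le\frac{2e^{-g}}p=\frac\zeta2.$$
This proves (13).

*Step 2: each round reveals at most one index.* Number the rounds $1,\dots,T$. In an *ideal run*, answer each query $F$ of round $i$ with a draw from $\pi_F^u(\cdot\mid{\rm lev}_u\le i)$. This conditional law depends on $u$ only through $u_1,\dots,u_i$. By induction, the queries of round $i$ in the ideal run are independent of $(u_i,\dots,u_M)$ given $(u_1,\dots,u_{i-1})$. Likewise, the rewards and weights in the output mixture are independent of $u_M$ given $(u_1,\dots,u_{M-1})$.

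A true answer and an ideal answer to the same query in round $i$ are at total variation distance $\pi_F^u({\rm lev}_u>i)$. Couple the two runs answer by answer. By (13) and a union bound along the ideal run, they differ with probability at most $2KT\zeta$.

Now apply (13) with $i=M$ to each component of the ideal output. For the true output this gives
$$\mathbb E\,\hat\pi({\rm lev}_u=M+1)\le(2KT+1)\zeta\le\tfrac14.$$
The expert gives this event probability $(1-p)^M\ge\frac12$. Hence $\mathbb E\,{\rm TV}(\pi^E,\hat\pi)\ge\frac14$, and by Jensen's inequality the gap is at least $\frac18$. ∎

**Proof of Theorem 5.1(b).** Let $x$ be uniform on $\{1,\dots,d\}$, let $\mathcal Y=\{\pm1\}$, and let $\pi_{\rm ref}$ be uniform. Put $\epsilon^2=d/(100TK)\le1/100$. For $u\in\{\pm1\}^d$ set
$$f_u(x,y)=\log(1+2\epsilon u_xy),\qquad \pi^E(y|x)=\tfrac12+\epsilon u_xy.$$
The oscillation of $f_u$ is at most $\log\frac32<\frac12$. All instances share $\pi_{\rm ref}$, so generation gives no information about $u$.

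Flipping one coordinate $u_x$ changes the law of the demonstrations by a KL divergence of at most
$$\frac{TK}d\cdot\frac{4\epsilon^2}{1/4-\epsilon^2}\le\frac16.$$
The total variation distance between the two laws is therefore below $\frac12$. Hence, for each $x$, the event $\hat\pi(u_x|x)\le\frac12$ has probability at least $\frac14$. On this event the divergence at $x$ is at least $2\epsilon^2$. The gap is at least $\epsilon^2/2=d/(200TK)$. ∎

**Proof of Theorem 5.1(c).** There is one prompt. Put $B=6TK$ and $\mathcal Y=\Theta=\{1,\dots,B\}$, and let $f_j(y)=\mathbf 1[y=j]\log B$. Instance $u$ has $\pi_{\rm ref}\propto e^{-f_u}$ and a uniform expert, so $\pi^E=\pi^u_{f_u}$.

Compare it with a *null run* in which $\pi_{\rm ref}$ is uniform and the policies are $\pi_F^0\propto e^F$. The policy $\pi_F^u$ is obtained from $\pi_F^0$ by shrinking the mass at $u$ and renormalizing. Thus
$${\rm TV}(\pi_F^u,\pi_F^0)\le\pi_F^0(u).$$
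The null run is independent of $u$, so along it the right-hand side has mean $1/B$ for each query. The two runs can therefore be coupled to differ with probability at most $2TK/B$. In the null run, $\hat\theta=u$ has probability $1/B$. So in the true run,
$$\mathbb P(\hat\theta=u)\le\frac{2TK+1}B\le\frac12.$$

For $j\ne u$ we have $\pi^u_{f_j}(j)=B/(2B-2+1/B)\ge\frac12$, while $\pi^E(j)=1/B\le\frac16$. The total variation distance is then at least $\frac13$, and the divergence is at least $\frac29$. The gap is at least $\frac19$. ∎
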